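# A Nearly Quadratic Gap between Randomized and Deterministic Matrix–Vector Complexity for Penalized Recovery with Poisson Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators for Poisson compressed sensing minimize a data-fidelity term plus a penalty, typically the $\ell_1$ norm in an orthonormal basis. We ask how many products with the sensing matrix and its transpose are needed to minimize such a cost to accuracy $\epsilon$, relative to the total flux. The matrix is only assumed non-negative and flux-preserving, the signal intensity is bounded, and computation not involving the matrix is not charged.

For the Poisson likelihood and the square-root (Hellinger) fidelity, we give a randomized algorithm that uses $O(\epsilon^{-1/2}\log^8P)$ products for every convex penalty. Here $P$ bounds the dimensions, $1/\epsilon$ and two parameters of the starting point. We then prove that every deterministic algorithm needs $\Omega(1/\epsilon)$ products, which is tight up to a logarithm. The hard instances have size polynomial in $1/\epsilon$, and their penalty is the $\ell_1$ norm in a specially constructed orthonormal basis. The same construction rules out any dimension-free deterministic rate for least squares and for the pivotal variance-stabilized fidelity.

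*Keywords:* Compressed sensing, Poisson noise, Variance stabilization, Accelerated methods, Sketching, Oracle complexity

## 1. Introduction

In photon-limited imaging, one observes counts $y_i\sim\text{Poisson}((\Phi x)_i)$ of a signal $x\in\mathbb R_+^m$. The matrix $\Phi\in\mathbb R_+^{N\times m}$ is flux-preserving, meaning that its column sums are at most one [2]. When $x$ has intensity $I$ and is sparse in an orthonormal basis $\Psi$, it is estimated by solving

$$\min\; L(y;\Phi x)+\rho\|\Psi^Tx\|_1\quad\text{s.t. } x\succeq0,\ \|x\|_1=I.\tag{1}$$

Rajwade and Gurumoorthy [1] compare four choices of $L(y;\lambda)$:

$$\text{VST-1}:\ \sum_i(\sqrt{y_i}-\sqrt{\lambda_i})^2,\qquad \text{PNLL}:\ \sum_i(\lambda_i-y_i\log\lambda_i),$$

$$\text{VST-2}:\ \sum_i(\sqrt{y_i}-\sqrt{\lambda_i})^2(2\sqrt{\lambda_i}+\sqrt{y_i}),\qquad \text{LASSO}:\ \sum_i(y_i-\lambda_i)^2.$$

They point out that the gradients of the first two blow up near zero, which may hinder gradient-based solvers. They count the absence of this singularity among the advantages of VST-2.

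This raises the question of what these estimators cost to compute. In large problems $\Phi$ is available only through forward and back projections, so we count those. To our knowledge, the best published guarantees for the penalized likelihood that are uniform in $\Phi$ decay as $1/k$ after $k$ projections. Smooth convex problems, in contrast, admit the accelerated rate $1/k^2$.

**Problem statement:** We consider the more general problem

$$\min_{x\in\mathcal X}J(x)\triangleq L(y;\Phi x)+R(x),\tag{2}$$

where $\mathcal X\subseteq\{x\succeq0:\|x\|_1\le I\}$ is compact and convex, and $R$ is convex and continuous on $\mathcal X$. Put $S\triangleq\|y\|_1+I$. We call $\hat x\in\mathcal X$ an *$\epsilon$-solution* if $J(\hat x)\le\min_{\mathcal X}J+\epsilon S$. We want to find one using few products with $\Phi$ and $\Phi^T$.

**Contributions:**

1. For VST-1 and PNLL, a randomized algorithm finds an $\epsilon$-solution with $\epsilon^{-1/2}$ products, up to logarithmic factors (Theorem 4). This holds for every flux-preserving $\Phi$ and every convex penalty, hence for every basis in Eqn. 1. No eigenvalue condition or lower bound on $(\Phi x)_i$ is needed.
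2. For the same two fidelities, every deterministic algorithm needs $\Omega(1/\epsilon)$ products on some polynomial-size instance of Eqn. 1 (Theorem 5). A multiplicative iteration matches this up to a logarithm (Lemma 1). Acceleration in an arbitrary basis is therefore possible, and it requires randomness.
3. For VST-2 and LASSO, no dimension-free number of deterministic products guarantees even a fixed constant accuracy (Theorem 5).

Sec. 2 presents the results and relates them to earlier work, and Sec. 3 concludes. All proofs are in the supplemental material at the end. Table 1 collects the main symbols.

| Symbol | Meaning |
|---|---|
| $m,\ N$ | Numbers of pixels and measurements |
| $S$ | Flux scale $\lVert y\rVert_1+I$ |
| $P,\ n$ | Size parameter, and $n=\lceil4\log_2P\rceil$ |
| $\delta$ | Pixel floor $2^{-n}$ |
| $K$ | Number of iterations in each phase |
| $\bar x$ | Reference image |
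| $G,\ \widetilde G$ | Load function and its sketch |
| $D_F(z',z)$ | Bregman divergence $F(z')-F(z)-\langle\nabla F(z),z'-z\rangle$ |

Table 1: Main symbols. The letters $C,C_1,C_2$ denote absolute constants.

## 2. Theory

### 2.1. The Cost Model

An algorithm is given $y,I,R$ and $\mathcal X$. It accesses $\Phi$ only through *products*: it chooses a real vector $q$ and receives $\Phi q$, or chooses $w$ and receives $\Phi^Tw$. Queries may be adaptive and arithmetic is exact. Convex subproblems that do not involve $\Phi$ are solved exactly. The matrix is fixed before the algorithm makes any random choice.

**Definition D1:** A *size parameter* is a known number $P\ge\max\{2,m,N,1/\epsilon\}$ for which a point $x^c\in\mathcal X$ is given with $\min_jx^c_j\ge I/P$, with $J(x^c)$ finite, and with $J(x^c)-\min_{\mathcal X}J\le PS$. ■

For Eqn. 1 with VST-1 or PNLL, take the flat image $x^c=(I/m)\mathbf 1$. Every feasible $x$ satisfies $x\preceq mx^c$, and $\|\Psi^Tx^c\|_1\le I$. Hence, whenever the optimal value is finite, $J(x^c)-\min J\le(1+\log m+\rho)S$. So $P=2(m+N+\rho+1/\epsilon)$ is a size parameter.

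### 2.2. Theoretical Guarantees: Preliminaries

We first put VST-1 and PNLL in a common form. Divide $x$ by $I$ and $J$ by $S$. Both fidelities contain the linear term $\mathbf 1^T\Phi x$, which is known after one product. We merge it with $R$ into a known convex function $h$. Up to a constant, the cost becomes $f+h$, where

$$f(x)=-\sum_i\beta_i\,\phi((\Phi x)_i),\qquad\phi'(u)=u^{-a}.$$

For PNLL, $a=1$, $\phi=\log$ and $\beta_i=y_i/S$. For VST-1, $a=1/2$, $\phi(u)=2\sqrt u$ and $\beta_i=\sqrt{y_iI}/S$. Rows with $y_i=0$ or $(\Phi x^c)_i=0$ do not contribute to $f$ and are dropped. Flux preservation and the Cauchy–Schwarz inequality give the first of the following relations, and the second is immediate:

$$\sum_i\beta_i(\Phi x)_i^{1-a}\le1\ \ (x\in\mathcal X),\qquad \phi(\lambda u)-\phi(\lambda)=\lambda^{1-a}(\phi(u)-\phi(1)).\tag{3}$$

Let $n=\lceil4\log_2P\rceil$, $\delta=2^{-n}$ and $\mathcal Z=\mathcal X\cap[\delta,1]^m$. Mixing an optimum with $x^c$, with weight $P^{-3}$ on the latter, shows that restricting to $\mathcal Z$ raises the minimum by at most $P^{-2}\le\epsilon/2$. Fix a minimizer $x^*$ of $f+h$ on $\mathcal Z$, and write

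$$\operatorname{gap}(x)=(f+h)(x)-(f+h)(x^*).$$

It suffices to reach $\operatorname{gap}\le\epsilon/2$.

We use the accelerated scheme of Auslender and Teboulle [13] and Tseng [14] in the following form.

**Lemma L1:** Let $F,\Omega$ be convex and differentiable near $\mathcal Z$, let $h_0$ be convex and continuous on $\mathcal Z$, and let $\Lambda>0$. Define $\sigma_0=1$ and $\sigma_t\in(0,1)$ by $(1-\sigma_t)/\sigma_t^2=1/\sigma_{t-1}^2$. From $u_0=z_0\in\mathcal Z$, iterate

$$\begin{aligned}v_t&=(1-\sigma_t)u_t+\sigma_tz_t,\\ z_{t+1}&\in\operatorname{argmin}_{z\in\mathcal Z}\ \langle\nabla F(v_t),z\rangle+h_0(z)+\sigma_t\Lambda D_\Omega(z,z_t),\\ u_{t+1}&=(1-\sigma_t)u_t+\sigma_tz_{t+1}.\end{aligned}$$

Then $1/(t+1)\le\sigma_t\le2/(t+2)$. If $D_F(u_{t+1},v_t)\le\sigma_t^2\Lambda D_\Omega(z_{t+1},z_t)$ for all $t<K$, then every $x\in\mathcal Z$ satisfies

$$(F+h_0)(u_K)-(F+h_0)(x)\le4\Lambda D_\Omega(x,z_0)/K^2.\quad■$$

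The task is to construct, with few products, an explicit $\Omega$ that satisfies this hypothesis and is small at $x^*$.

### 2.3. Theoretical Guarantees for the Randomized Algorithm

#### 2.3.1. Finding a reference image

Given $x^0\in\mathcal Z$, put $d^t=-\nabla f(x^t)\succeq0$ and iterate

$$x^{t+1}\in\operatorname{argmin}_{x\in\mathcal Z}\ h(x)-\sum_jd_j^t\,x_j^t\,\phi(x_j/x_j^t).\tag{4}$$

Each step uses two products. For PNLL this is the penalized EM iteration. Let $\bar x=\frac1K\sum_{t=1}^Kx^t$ and $\bar\lambda=\Phi\bar x$, and define

$$b_i=\beta_i\bar\lambda_i^{1-a},\qquad B_{ij}=\Phi_{ij}/\bar\lambda_i,\qquad c=\mathbf 1+B^Tb,$$

$$g(s)=\frac{s^2}{1+s/K},\qquad G(\zeta)=\sum_ib_i\,g((B\zeta)_i).$$

We call $(B\zeta)_i$ the *load* of $\zeta$ on row $i$. It is the flux that $\zeta$ sends to detector $i$, relative to the flux sent by $\bar x$.

**Lemma 1:** If $K\ge2n$, then

$$\operatorname{gap}(\bar x)\le\min\{\operatorname{gap}(x^0),\,2n/K\},\qquad\langle c,x^*\rangle\le17,\qquad G(x^*)\le512+16n.\quad■$$

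The first inequality gives a deterministic algorithm with $O(\epsilon^{-1}\log P)$ products. The other two say that the optimum has moderate loads.

#### 2.3.2. Sketching the load function

By Cauchy–Schwarz,

$$\sum_ib_i(B\Delta)_i^2\le\max_i(Bz)_i\sum_jc_j\Delta_j^2/z_j.$$

An entropy would therefore serve as $\Omega$ if the iterates $z_t$ had bounded loads. But a general penalty can move $z_t$ abruptly onto pixels that all illuminate the same few detectors. To anticipate this, we need an upper bound on $G$ that is valid at every point at once.

We obtain it by learning each row of $B$ to a random precision. Draw independent $U_i$ uniformly from $(0,1)$, and consider the unknown numbers

$$e_{ij}=\frac{Kb_iB_{ij}}{U_ic_j}.$$

Assign the rows independently and uniformly to $2Kn$ buckets. For each bucket, one product with $\Phi^T$ gives the sum of $e_{ij}$ over its rows, simultaneously for all $j$. Repeat the assignment $2n$ times independently, keeping the same $U_i$. Let $\hat e_{ij}$ be the smallest of the $2n$ bucket sums in column $j$ that include row $i$. Define

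$$\widetilde B_{ij}=\frac{U_ic_j}{Kb_i}(\hat e_{ij}-1)_+,\qquad \widetilde G(\zeta)=\langle c,\zeta\rangle+\sum_i\frac{b_i}{U_i}\,g((\widetilde B\zeta)_i).\tag{5}$$

This explicit convex function costs $4Kn^2$ products.

**Lemma 2:** Let $K\ge2n$. With probability at least $1/2$, both of the following hold:

(i) $G(\zeta)\le C_1n^5\,\widetilde G(\zeta)$ for all $\zeta\in[0,1]^m$;

(ii) $\widetilde G(x^*)\le C_1n^2$. ■

Part (i) must be uniform because the iterates will depend on the sketch. Part (ii) is needed only at one fixed point.

#### 2.3.3. Analysis of the accelerated phase

Define $\Omega(z)=\widetilde G(z^{1+1/n})$, with the power taken element-wise. The exponent changes each entry by a factor of at most two on $\mathcal Z$, but it supplies curvature in every coordinate.

**Lemma 3:** Suppose that Lemma 2(i) holds. For all $z,z'\in\mathcal Z$, with $\bar z=(z+z')/2$,

$$\sum_ib_i\frac{(B(z'-z))_i^2}{1+(B\bar z)_i/K}\le C_2n^7D_\Omega(z',z).\quad■$$

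The algorithm starts at $x^c$, sets $K=\lceil Cn^{9/2}\epsilon^{-1/2}\rceil$, and repeats the following stage $8n$ times.

1. From the current point, run $K$ steps of Eqn. 4 to obtain $\bar x$.
2. Build $\widetilde G$ and $\Omega$ with fresh randomness.
3. Run $K$ steps of Lemma L1 with $F(u)=f((\bar x+u)/2)$, $h_0=h/2$, $\Lambda=C_2n^7$ and $z_0=\operatorname{argmin}_{\mathcal Z}\Omega$.
4. Keep whichever of $\bar x$ and $(\bar x+u_K)/2$ has the smaller cost.

**Theorem 4:** Let $L$ be VST-1 or PNLL, and let $0<\epsilon\le1$. For every flux-preserving $\Phi$ and every instance of Eqn. 2 with size parameter $P$, this algorithm uses

$$O(\epsilon^{-1/2}\log^8P)$$

products and returns an $\epsilon$-solution with probability at least $1-1/P$. ■

For example, when $S\ge1$, the penalized log-likelihood can be maximized to within one unit using $\sqrt S$ products, up to logarithmic factors.

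### 2.4. A Lower Bound for Deterministic Algorithms

**Theorem 5:** For every integer $T\ge2$ there are $N,m\le T^C$, an orthonormal basis $\Psi$ and a weight $\rho\in(0,1]$ with the following property. Consider Eqn. 1 with $y=\mathbf 1$, $I=N$ and any of the four fidelities. For every deterministic algorithm that makes fewer than $T$ products and returns a feasible $\hat x$, there is a flux-preserving $\Phi$ for which

$$J(\hat x)-\min J\ \ge\ \begin{cases}S/(160T)&\text{for VST-1 and PNLL},\\ S/32&\text{for VST-2 and LASSO}.\end{cases}\quad■$$

On these instances $\log P=O(\log T)$ when $\epsilon=1/(200T)$. For VST-1 and PNLL, this accuracy therefore takes at least $T$ deterministic products, but only $O(\sqrt T\log^8T)$ randomized ones.

In the construction, the penalty forces the image to be close to a flow through a layered graph. The matrix wastes the flux of any flow that leaves certain hidden paths. An adversary can reveal these paths at the rate of only one layer per product.

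### 2.5. Discussion and Comparisons with Previous Work

1. *Rates uniform in $\Phi$:* The EM algorithm [3] has rate $O(\log m/k)$ for the unpenalized likelihood. See Zhao [5], the earlier analysis of Csiszár and Tusnády [4], and the recent framework of Chu and Li [8]. Bregman proximal methods [6, 7] accommodate penalties. The first inequality of Lemma 1 belongs to this line of work.

2. *Earlier work on acceleration:* Hanzely, Richtárik and Xiao [9] observe the rate $1/k^2$ on Poisson problems and certify it numerically after the run. Theorem 4 is a guarantee in advance. Diakonikolas and Kornowski [12] recently improved the width-independent parallel complexity of packing and covering linear programs from $1/\epsilon^2$ to $1/\epsilon$. That is the closest speed-up for non-negative matrices that we know of, but those programs contain no general convex term.

3. *Earlier lower bounds:* Dragomir et al. [10] rule out acceleration of Bregman methods for general relatively smooth functions. Aguirre and Ostrovskii [11] rule it out for first-order methods on entropy-smooth functions. Theorem 5 concerns the actual costs of Eqn. 1, and it allows arbitrary products and unlimited other computation. Theorem 4 shows that its restriction to deterministic algorithms cannot be removed.

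4. *Sources of the techniques:* The estimates $\hat e_{ij}$ are Count-Min sketches [15], and the weights $1/U_i$ come from precision sampling [16]. The rounding in Lemma 2 is Maurey's empirical method, used at several scales as in restricted isometry proofs [17, 18]. Preconditioning by a sketch appears in [19], and mirror maps with exponent close to one appear in [20]. Theorem 5 combines a resisting oracle [21] with vertex rounding in the style of [22]. Our contributions are the one-sided sketch bound of Lemma 2, its conversion into a mirror map, and the hidden-path instances.

5. *Bounded and unbounded gradients:* In this model the singularity at zero noted in [1] does not prevent acceleration. Super-linear growth of the fidelity at large $\lambda$ does prevent dimension-free deterministic bounds, because it magnifies a small amount of misplaced flux. This has no bearing on the pivotal property, which is the main motivation for VST-2 in [1].

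6. *Limitations:* We count products, and the subproblems may be expensive. We have not optimized the logarithms or tested the algorithm numerically. Since $\min\{m,N\}$ products reveal $\Phi$ entirely, the results concern large dimensions. The hard basis is not a wavelet or cosine basis, and the hard matrices are not the Bernoulli matrices of [1]. We do not prove that the exponent $1/2$ is optimal for randomized algorithms.

## 3. Conclusion

With an arbitrary convex penalty, the likelihood and square-root estimators can be computed with about $\epsilon^{-1/2}$ randomized products. In the worst case they need about $\epsilon^{-1}$ deterministic products, already for an $\ell_1$ penalty in an orthonormal basis.

Three questions remain: (1) the exact randomized exponent, (2) the deterministic complexity for particular bases such as the Haar and cosine bases, and (3) the randomized complexity of VST-2 and LASSO.

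## Supplemental Material: Proofs

### S1. Proof of Lemma L1

The recursion gives $1/2\le1/\sigma_t-1/\sigma_{t-1}\le1$, hence the bounds on $\sigma_t$. Let $H=F+h_0$ and

$$l_t(z)=F(v_t)+\langle\nabla F(v_t),z-v_t\rangle+h_0(z).$$

This function is convex and at most $H$. The hypothesis and the optimality condition for $z_{t+1}$ give

$$\begin{aligned}H(u_{t+1})&\le(1-\sigma_t)l_t(u_t)+\sigma_t\big[l_t(z_{t+1})+\sigma_t\Lambda D_\Omega(z_{t+1},z_t)\big]\\&\le(1-\sigma_t)H(u_t)+\sigma_tH(x)+\sigma_t^2\Lambda\big[D_\Omega(x,z_t)-D_\Omega(x,z_{t+1})\big].\end{aligned}$$

Subtract $H(x)$, divide by $\sigma_t^2$ and sum over $t<K$. The sum telescopes to the claim. ■

### S2. Proof of Lemma 1

Eqn. 3 and Jensen's inequality give

$$f(x)\le f(x^t)-\sum_jd_j^tx_j^t\,[\phi(x_j/x_j^t)-\phi(1)],$$

with equality at $x=x^t$. Thus $\operatorname{gap}(x^t)$ is non-increasing, and $\operatorname{gap}(\bar x)\le\operatorname{gap}(x^0)$ by convexity.

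Write

$$\lambda^*=\Phi x^*,\qquad r_i^t=\frac{\lambda_i^*}{(\Phi x^t)_i},\qquad Q_{ij}=\beta_i\Phi_{ij}x_j^*(\lambda_i^*)^{-a},\qquad b_i^*=\sum_jQ_{ij}.$$

Then $\sum_ib_i^*\le1$ by Eqn. 3. The optimality condition in Eqn. 4, followed by Hölder's inequality, yields

$$\begin{aligned}h(x^*)-h(x^{t+1})&\ge\sum_jd_j^t\Big(\frac{x_j^t}{x_j^{t+1}}\Big)^a(x_j^*-x_j^{t+1})\\&\ge\sum_{i,j}Q_{ij}\Big(\frac{r_i^tx_j^t}{x_j^{t+1}}\Big)^a-\sum_ib_i^*(r_i^{t+1})^{a-1}.\end{aligned}$$

The left side equals $-\operatorname{gap}(x^{t+1})-\sum_ib_i^*[\phi(1/r_i^{t+1})-\phi(1)]$. For both values of $a$ we have $\phi(1/r)-\phi(1)-r^{a-1}\ge-1-a\log r$. Hence

$$\operatorname{gap}(x^{t+1})+\sum_{i,j}Q_{ij}\Big[\Big(\frac{r_i^tx_j^t}{x_j^{t+1}}\Big)^a-1-a\log r_i^{t+1}\Big]\le0.\tag{6}$$

Let $s_i=\prod_{t=1}^K(r_i^t)^{a/K}$ and $\kappa=\delta^{2/K}\in[1/2,1]$. All iterates lie in $[\delta,1]^m$, so

$$\prod_{t=0}^{K-1}\frac{r_i^tx_j^t}{x_j^{t+1}}=\frac{r_i^0}{r_i^K}\cdot\frac{x_j^0}{x_j^K}\prod_{t=1}^Kr_i^t\ \ge\ \delta^2\prod_{t=1}^Kr_i^t.$$

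Average Eqn. 6 over $t$ and apply the AM–GM inequality. With $\psi(u)=u-1-\log u\ge0$, we obtain

$$\operatorname{gap}(\bar x)+\sum_ib_i^*\psi(\kappa s_i)\le\log(1/\kappa)\le2n/K.$$

This completes the first claim.

Now let $r_i=(Bx^*)_i$. Then $b_ir_i=b_i^*r_i^a$, and $r_i^a\le s_i$ by AM–GM. Since $\psi(u)\ge u/4$ for $u\ge4$, the rows with $s_i\ge8$ satisfy $\sum b_ir_i\le16n/K$. Every other row has $r_i\le64$ and $b_ir_i\le8b_i^*$. Therefore

$$\langle c,x^*\rangle\le1+8+\frac{16n}K\le17,\qquad G(x^*)\le\sum_ib_ir_i\min\{r_i,K\}\le512+16n.\quad■$$

### S3. Proof of Lemma 2

We have $B\bar x=\mathbf 1$, $\sum_ib_i\le1$ and $\langle c,\bar x\rangle\le2$. Any $\zeta\in[0,1]^m$ satisfies $\zeta\preceq\bar x/\delta$, so

$$B_{ij}\le1/\delta,\qquad(B\zeta)_i\le1/\delta,\qquad\sum_ib_i(B\zeta)_i\le\langle c,\zeta\rangle\le2/\delta.\tag{7}$$

The function $g$ is increasing and convex, $g'$ is concave, and $\sqrt g$ is subadditive. Also $g(s)\le\min\{s^2,Ks\}$ and $2g(s)\le g(2s)\le4g(s)$. We will exclude five events, each of probability at most $1/10$.

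**Step 1: accuracy of the entries.** Let $X_j=\sum_i\min\{e_{ij},1\}$. Since $\mathbb E\min\{q/U_i,1\}\le1/N+q\log N$ for $q\ge0$, we have $\mathbb EX_j\le1+K\log N$. The summands are independent and lie in $[0,1]$, so $\mathbb Ee^{X_j}\le e^{2\mathbb EX_j}$. Outside an event of probability $1/10$, every $j$ therefore satisfies

$$X_j\le2(1+K\log N)+\log(10m)\le Kn.$$

Condition on such values of the $U_i$. In one repetition, the bucket sum for $(i,j)$ exceeds $e_{ij}$ by some $Z\ge0$, and

$$\Pr(Z\ge1)\le\mathbb E\min\{Z,1\}\le\frac{X_j}{2Kn}\le\frac12.$$

Outside a further event of probability $Nm\,2^{-2n}\le1/10$, all estimates obey $e_{ij}\le\hat e_{ij}\le e_{ij}+1$. Thus

$$B_{ij}-\frac{U_ic_j}{Kb_i}\le\widetilde B_{ij}\le B_{ij}.\tag{8}$$

**Step 2: part (ii).** Exclude the event that some $U_i<1/(10N)$. We have $\mathbb E[U_i^{-1};\,U_i\ge1/(10N)]=\log(10N)$. By Markov's inequality, after excluding one more event,

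$$\sum_i\frac{b_i}{U_i}g((Bx^*)_i)\le10\log(10N)\,G(x^*).$$

Eqn. 8 and Lemma 1 now give (ii).

**Step 3: a union bound.** For $W\in\{2^{-n-1},2^{-n},\dots,2^n\}$, define

$$E_i^W=\{j:W\le B_{ij}/c_j<2W\},\qquad p_i=KWb_i/2.$$

Call row $i$ *resolved* at level $W$ if $U_i\le p_i$. Let $D=12\log(4N)$. For an integer vector $\xi\succeq0$, define

$$\mathcal T(\xi)=\Big\{i:\ p_i<1,\ \sum_{j\in E_i^W}\xi_j\ge D/2\Big\}.$$

This set does not depend on the $U_i$. Let $Y(\xi)$ be the number of its resolved rows. Then $\mathbb Ee^{-Y(\xi)}\le\exp(-\frac12\sum_{i\in\mathcal T(\xi)}p_i)$, so the inequality

$$\sum_{i\in\mathcal T(\xi)}p_i\le2Y(\xi)+4n\|\xi\|_1\tag{9}$$

fails with probability at most $e^{-2n\|\xi\|_1}$. It is trivial for $\xi=0$. There are at most $m^q$ vectors with $\|\xi\|_1=q$. As $m\le2^{n/4}$ and $n\ge4$, the total failure probability over all $W$ and $\xi$ is at most

$$(2n+2)\sum_{q\ge1}(me^{-2n})^q\le1/10.$$

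Exclude this fifth event. From here on the sketch is fixed, and Eqns. 8 and 9 hold.

**Step 4: one level and one threshold.** Take any $\zeta\in[0,1]^m$, a level $W$ and $\theta>0$. Put

$$s_i^W=W\sum_{j\in E_i^W}c_j\zeta_j\le(B\zeta)_i.$$

By Eqn. 8, resolved rows satisfy $(\widetilde B\zeta)_i\ge s_i^W/2$.

Draw independent $\xi_j\sim\text{Poisson}(DWc_j\zeta_j/\theta)$. Then $\sum_{j\in E_i^W}\xi_j$ is Poisson with mean $Ds_i^W/\theta$. By Chernoff's bound, this sum is below $D/2$ with probability at most $e^{-D/12}$ if $s_i^W\ge\theta$. It is at least $D/2$ with probability at most $e^{-D/12}$ if $s_i^W\le\theta/4$.

Since $Ne^{-D/12}=1/4$, Markov's inequality for $\|\xi\|_1$ shows that some realization satisfies

$$\|\xi\|_1\le\frac{2DW\langle c,\zeta\rangle}\theta,\qquad\{i:p_i<1,\ s_i^W\ge\theta\}\subseteq\mathcal T(\xi)\subseteq\{i:s_i^W>\theta/4\}.$$

Multiply Eqn. 9 for this $\xi$ by $2/(KW)$. We have $b_i=2p_i/(KW)$, and $2/(KW)\le b_i/U_i$ on resolved rows. Rows with $p_i\ge1$ are always resolved and satisfy $b_i\le b_i/U_i$. Including them gives

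$$\sum_{i:\,s_i^W\ge\theta}b_i\ \le\ 2\sum_{\substack{i\text{ resolved}\\ s_i^W>\theta/4}}\frac{b_i}{U_i}+\frac{16nD\langle c,\zeta\rangle}{K\theta}.\tag{10}$$

**Step 5: part (i).** Multiply Eqn. 10 by $g(2\theta)$ and sum over $\theta=1,2,4,\dots,2^n$. By Eqn. 7, the resulting left side dominates the sum of $b_ig(s_i^W)$ over rows with $s_i^W\ge1$. The remaining rows contribute at most $\langle c,\zeta\rangle$.

On the right side, use $g(2\theta)\le2K\theta$ for the last term. For resolved rows, use

$$\sum_{\theta<4s_i^W}g(2\theta)\le2g(8s_i^W)\le512\,g((\widetilde B\zeta)_i).$$

It follows that

$$\sum_ib_i\,g(s_i^W)\le Cn^3\widetilde G(\zeta).$$

The entries with $B_{ij}/c_j<\delta/2$ belong to no level. By Eqn. 7, their total load $s_i^0$ on row $i$ is at most one, so $\sum_ib_ig(s_i^0)\le\langle c,\zeta\rangle$. Finally, $(B\zeta)_i\le s_i^0+2\sum_Ws_i^W$. Subadditivity of $\sqrt g$ and the triangle inequality over the $2n+2$ levels give $G(\zeta)\le C_1n^5\widetilde G(\zeta)$. ■

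### S4. Proof of Lemma 3

Let $\Delta=z'-z$, which we may assume non-zero, and define

$$\|u\|_*^2=\sum_i\frac{b_i(Bu)_i^2}{1+(B\bar z)_i/K},\qquad\Sigma=\sum_j\partial_j\widetilde G(\bar z)\frac{\Delta_j^2}{\bar z_j}.$$

The function $\widetilde G$ is convex, vanishes at zero, and has a coordinate-wise non-decreasing gradient. Hence, for $0\preceq\zeta\preceq\bar z$,

$$\|\zeta\|_*^2\le G(\zeta)\le C_1n^5\widetilde G(\zeta)\le C_1n^5\langle\nabla\widetilde G(\bar z),\zeta\rangle.\tag{11}$$

Let $\alpha=\max_j|\Delta_j|/\bar z_j$. Since $\partial_j\widetilde G\ge c_j\ge1$, we have $\Sigma\ge\alpha^2\delta$. For $l=1,\dots,2n$, let $\zeta^l$ be the restriction of $\bar z$ to the coordinates with $2^{-l}\alpha<|\Delta_j|/\bar z_j\le2^{1-l}\alpha$. Then

$$|\Delta|\preceq\sum_l2^{1-l}\alpha\,\zeta^l+\alpha\delta^2\bar z.$$

By Eqn. 7, the last term has squared seminorm at most $\alpha^2\delta^2\le\Sigma$. Since $B$ is non-negative, the triangle inequality, Cauchy–Schwarz and Eqn. 11 give

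$$\|\Delta\|_*^2\le(2n+1)(4C_1n^5+1)\,\Sigma.$$

It remains to bound $\Sigma$. For $u\in[\delta,1]^m$ we have $u_j^{1/n}\ge1/2$. By the chain rule and convexity of $\widetilde G$,

$$\Delta^T\nabla^2\Omega(u)\Delta\ge\sum_j\partial_j\widetilde G(u/2)\frac{\Delta_j^2}{2nu_j}.$$

Take $u=z+s\Delta$ with $s\in[1/4,1/2]$, so that $\bar z/2\preceq u\preceq2\bar z$. Concavity of $g'$ gives $\partial_j\widetilde G(\bar z/4)\ge\partial_j\widetilde G(\bar z)/4$. The right side above is therefore at least $\Sigma/(16n)$. By Taylor's formula,

$$D_\Omega(z',z)\ge\int_{1/4}^{1/2}(1-s)\frac\Sigma{16n}\,ds\ge\frac\Sigma{128n}.\quad■$$

### S5. Proof of Theorem 4

Call a stage *successful* if both parts of Lemma 2 hold. We first verify the hypothesis of Lemma L1 in a successful stage.

By Eqn. 3, $F(u)$ equals $-\sum_ib_i\phi((1+(Bu)_i)/2)$ plus a constant. For $p,p'\ge1/2$,

$$D_{-\phi}(p',p)\le(p^{-a}-p'^{-a})(p'-p)\le\frac{2(p'-p)^2}{\max\{p,p'\}}.$$

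Apply this with $p=(1+(Bv_t)_i)/2$ and $p'=(1+(Bu_{t+1})_i)/2$. With $\bar z=(z_t+z_{t+1})/2$, we have

$$p'-p=\tfrac12\sigma_t(B(z_{t+1}-z_t))_i,\qquad\max\{p,p'\}\ge\tfrac12\big(1+\sigma_t(B\bar z)_i\big).$$

Since $\sigma_t\ge1/K$ for $t<K$, Lemma 3 gives $D_F(u_{t+1},v_t)\le\sigma_t^2\Lambda D_\Omega(z_{t+1},z_t)$, as required.

The point $z_0$ minimizes the non-negative function $\Omega$ on $\mathcal Z$. Hence

$$D_\Omega(x^*,z_0)\le\Omega(x^*)\le\widetilde G(x^*)\le C_1n^2.$$

Apply Lemma L1 at $x^*$ and use convexity of $f$ and $h$:

$$\operatorname{gap}\Big(\frac{\bar x+u_K}2\Big)\le\frac12\operatorname{gap}(\bar x)+\frac{4C_1C_2n^9}{K^2}\le\frac12\operatorname{gap}(\bar x)+\frac\epsilon8.$$

The last inequality, and the condition $K\ge2n$, hold when the constant in the definition of $K$ is large enough.

By Lemma 1 and step 4 of the algorithm, no stage increases the gap. After $n$ successes the gap is therefore at most $2^{-n}P+\epsilon/4\le\epsilon/2$. Each stage succeeds with probability at least $1/2$ given the past. So $8n$ stages contain fewer than $n$ successes with probability at most $e^{-9n/4}\le1/P$.

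Each stage uses $O(Kn^2)$ products, for a total of $O(n^{15/2}\epsilon^{-1/2})$. ■

### S6. Proof of Theorem 5

Write the signal as $Nx$ with $\|x\|_1=1$, and let $\lambda=N\Phi x$. Up to an additive constant, $J/N$ equals

$$\mathcal J(x)=\frac1N\sum_i\ell(\lambda_i)+\rho\|\Psi^Tx\|_1.$$

For VST-1, PNLL, VST-2 and LASSO respectively, $\ell(\lambda)$ is

$$(\sqrt\lambda-1)^2,\qquad\lambda-1-\log\lambda,\qquad(\sqrt\lambda-1)^2(2\sqrt\lambda+1),\qquad(\lambda-1)^2.$$

All four are convex and at least $(\sqrt\lambda-1)^2$. They are at most $|\lambda-1|$ on $[1/2,3/2]$. The last two are at least $\lambda^{3/2}/2$ for $\lambda\ge4$. Set

$$\gamma=\frac1{1000T},\quad N=256T^5,\quad M=\frac{2N}\gamma,\quad k=\frac{4T^2N}\gamma,\quad m_0=kTM^2,\quad\rho=\frac\gamma{\sqrt{m_0}}.$$

**Step 1: the basis.** Take $k$ disjoint graphs, called *chains*. Each has $T+1$ levels of $M$ nodes. Its layer $t\in\{1,\dots,T\}$ consists of all $M^2$ edges from level $t-1$ to level $t$. Give each edge a pixel, and let $x'$ denote the restriction of $x$ to these $m_0$ pixels.

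Let $V\subset\mathbb R^{m_0}$ be the subspace of signed flows that leave level $0$ only through node $1$, are conserved at all interior nodes, and have the same total in every chain.

Let $m_1$ be the smallest power of two with $\rho\sqrt{m_1}/m_0\ge32T$. Add dummy pixels so that $m=\dim V+m_1$. The orthogonal complement of $V$ in $\mathbb R^m$ has dimension $m_1$. Choose an orthonormal basis of it that extends a basis of the complement of $V$ in $\mathbb R^{m_0}$, and rotate this basis by a normalized Hadamard matrix $H$. Together with any orthonormal basis of $V$, this defines $\Psi$. All dimensions are polynomial in $T$.

Let $\tilde x$ be the orthogonal projection of $x'$ onto $V$, and let $e(x)=\|x'-\tilde x\|_1$. Since $\|Hu\|_1\ge\sqrt{m_1}\|u\|_\infty$ for all $u$,

$$\rho\|\Psi^Tx\|_1\ge\rho\sqrt{m_1/m_0}\,\|x'-\tilde x\|_2\ge32T\,e(x).\tag{12}$$

On the other hand, if $x\in V$ and $\|x\|_1=1$, then $\rho\|\Psi^Tx\|_1\le\rho\sqrt{m_0}=\gamma$.

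**Step 2: the matrices.** A *labelling* $\pi=(\pi^1,\dots,\pi^k)$ assigns a probability vector on $\{1,\dots,M\}$ to each chain. Let $\upsilon$ be the uniform labelling, let $\pi_0$ put all mass on node $1$, and let $\eta=(M-1)/M^2$.

Define $v_t[\pi,\pi']\in\mathbb R^m$ to be zero outside layer $t$. On the edge $(p,p')$ of chain $l$ in layer $t$, give it the value

$$\pi^l(p)\,\big(1-\pi'^l(p')\big)-\eta.$$

This vector is affine in each labelling, and $v_t[\upsilon,\upsilon]=0$.

Let $\chi$ be the indicator of the edge pixels. Given labellings $\pi_1,\dots,\pi_t$ and probability vectors $\nu_1,\dots,\nu_t\in\mathbb R^N$, put $v_s=v_s[\pi_{s-1},\pi_s]$ and

$$\Phi_t=\frac1N\mathbf 1\chi^T+\sum_{s\le t}\Big(\nu_s-\frac1N\mathbf 1\Big)v_s^T.$$

The dummy columns are zero. Every other column has the form $(1-v)\mathbf 1/N+v\nu$, where $\nu$ is a probability vector and $-\eta\le v\le1$. Since $\eta\le1/N$, it is a probability vector. Thus $\Phi_t$ is flux-preserving.

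**Step 3: the adversary.** We may allow the algorithm both a forward query $q_t$ and a backward query $w_t$ in each round $t=1,\dots,T-1$. Before round $t$ we maintain the invariant

$$v_t[\pi_{t-1},\upsilon]\perp q_1,\dots,q_{t-1},$$

which is vacuous for $t=1$. After seeing $q_t$, consider the polytope of labellings $\pi$ satisfying

$$v_t[\pi_{t-1},\pi]\perp q_1,\dots,q_{t-1},\qquad v_{t+1}[\pi,\upsilon]\perp q_1,\dots,q_t.$$

It contains $\upsilon$. Choose a vertex $\pi_t$, which preserves the invariant. A vertex has at most $k+2T$ non-zero coordinates, so $\pi_t^l$ is a point mass for all but at most $2T$ chains.

Similarly, let $\nu_t$ be a vertex of the set of probability vectors $\nu$ with $\nu-\mathbf 1/N\perp w_1,\dots,w_{t-1}$. It has at most $T$ non-zero entries. Answer round $t$ using $\Phi_t$.

Finally, the algorithm outputs the signal $N\hat x$. Choose $\nu_T$ as above. Choose $\pi_T$ as a vertex of the polytope

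$$v_T[\pi_{T-1},\pi]\perp q_1,\dots,q_{T-1},\qquad\langle v_T[\pi_{T-1},\pi],\hat x\rangle=\langle v_T[\pi_{T-1},\upsilon],\hat x\rangle,\tag{13}$$

which again contains $\upsilon$. Set $\Phi=\Phi_T$. Each added term annihilates all earlier queries, so every answer is consistent with $\Phi$.

Call a chain *intact* if all its labels are point masses. These labels then mark a path $p_0=1,p_1,\dots,p_T$ in that chain. At most $2T^2$ chains are not intact. For any $x$, writing $s=\|x'\|_1$ and $\alpha_t=\langle v_t,x\rangle$, we have

$$\lambda=s\mathbf 1+\sum_t\alpha_t(N\nu_t-\mathbf 1).\tag{14}$$

**Step 4: the optimal value is small.** Put mass $1/(kT)$ on each edge of one path per chain. Use the marked path in intact chains, and any path from node $1$ in the others. The resulting $x^\circ$ is feasible and lies in $V$.

On marked edges $v_t=-\eta$, and $|v_t|\le1$ everywhere. By Eqn. 14,

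$$|\lambda_i-1|\le N(\eta+2T^2/k)\le\gamma.$$

Hence $\mathcal J(x^\circ)\le2\gamma$.

**Step 5: the output has large cost.** Now take $x=\hat x$. The mean of $\lambda$ is $s$. If $s<1/2$, Jensen's inequality gives $\mathcal J(\hat x)\ge(1-\sqrt s)^2\ge0.08$. If $e(\hat x)>1/(32T)$, Eqn. 12 gives $\mathcal J(\hat x)\ge1$. Assume that neither case holds, and let $\alpha=\sum_t\alpha_t$.

The quantity $\alpha+\eta s$ is a sum of non-negative contributions from the edges. By Eqn. 13, we may replace $\pi_T$ by $\upsilon$ when computing it.

Within a chain, let $\text{out}_t(p)$ and $\text{in}_t(p)$ be the mass on the layer-$t$ edges leaving and entering node $p$. An intact chain $l$ contributes

$$\sum_{t<T}\big[\text{out}_t(p_{t-1})-\hat x_t(p_{t-1},p_t)\big]+\Big(1-\frac1M\Big)\text{out}_T(p_{T-1})\ \ge\ \frac12\Gamma_l(x'),$$

where

$$\Gamma_l=\sum_{t\le T}\text{out}_t(p_{t-1})-\sum_{t<T}\text{in}_t(p_t).$$

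The linear functional $\Gamma_l$ is supported on chain $l$ and has coefficients in $[-1,1]$. By the definition of $V$, we have $\Gamma_l(\tilde x)=\langle\mathbf 1,\tilde x\rangle/(kT)$. At least half of the chains are intact, so

$$\sum_{l\text{ intact}}\Gamma_l(x')\ge\frac s{2T}-2e(\hat x)\ge\frac3{16T}.$$

Therefore $\alpha\ge3/(32T)-\eta\ge1/(16T)$.

Let $\mathcal U$ be the union of the supports of the $\nu_t$, so that $|\mathcal U|\le T^2$. Since $\alpha\le s$, Eqn. 14 gives $\sum_{i\in\mathcal U}\lambda_i\ge N\alpha$. The mean $\mu$ of $\lambda_i$ over $\mathcal U$ is thus at least $N/(16T^3)=16T^2$. By Jensen's inequality,

$$\mathcal J(\hat x)\ge\frac{|\mathcal U|}N\,\ell(\mu)\ge\alpha\,\frac{\ell(\mu)}\mu.$$

For all four fidelities $\ell(\mu)/\mu\ge1/4$, which gives $\mathcal J(\hat x)\ge1/(64T)$. For VST-2 and LASSO, $\ell(\mu)/\mu\ge\sqrt\mu/2\ge2T$, which gives $\mathcal J(\hat x)\ge1/8$.

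In every case, subtracting $2\gamma$ leaves a gap of at least $1/(80T)$ for VST-1 and PNLL, and at least $1/16$ for VST-2 and LASSO. Multiplying by $N=S/2$ proves the theorem. ■
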